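\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{mydef}{Definition}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\CAT}{CAT}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\overrightarrow}

\begin{document}

\title[Compositions of averaged operators]{Compositions of averaged operators and the curvature of $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Hilbert space the composition of two averaged operators is averaged. We ask which complete $\CAT(0)$ spaces share this property, where averaged means $\alpha$-firmly nonexpansive in the sense of B\"erd\"ellima for some $\alpha<1$. Among spaces with the geodesic extension property only Hilbert spaces do. We then study a weaker {\em composition rule}, which is required only on balls, with a constant depending on the ball and on the constants of the factors. For spaces with the geodesic extension property this rule forces a lower curvature bound on every ball, so that the locally compact ones are Riemannian manifolds. For real analytic Hadamard manifolds we prove that the rule is equivalent to an explicit inequality for the curvature tensor and its first covariant derivative. For smooth Hadamard manifolds the inequality is sufficient, and one that contains no flat plane obeys the rule if and only if all its sectional curvatures are negative.
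\end{abstract}

\maketitle

\section{Introduction}

An operator on a Hilbert space is $\alpha$-averaged if it has the form $(1-\alpha)\Id+\alpha A$ with $A$ nonexpansive and $\alpha\in(0,1)$. Much of the usefulness of this class comes from its stability. If $S$ and $T$ are averaged with constants $\alpha_S$ and $\alpha_T$, then $TS$ is averaged with the constant given by
\begin{equation}\label{eq:hilbert}
\frac{\alpha_{TS}}{1-\alpha_{TS}}=\frac{\alpha_S}{1-\alpha_S}+\frac{\alpha_T}{1-\alpha_T},
\end{equation}
see Bauschke and Combettes \cite[Proposition 4.44]{BC}. No assumption on fixed points is made, which is why the rule applies to splitting methods and to inconsistent feasibility problems.

B\"erd\"ellima \cite{Ber} carried the notion over to $\CAT(0)$ spaces, under the name $\alpha$-firmly nonexpansive, by means of the quasilinearization of Berg and Nikolaev \cite{BergNik}. He proved \eqref{eq:hilbert} at common fixed points of $S$ and $T$ \cite[Theorem 1]{Ber}. For arbitrary pairs of points he obtained it under an additional inequality \cite[Lemma 3]{Ber}. B\"erd\"ellima, Lauster and Luke \cite[Section 3.3]{BLL} extended both statements to $p$-uniformly convex spaces. Some hypothesis is needed: Lytchak and Petrunin \cite{LP} found three projections in a product of two tripods whose composition has a fixed point and is not asymptotically regular, hence is not averaged. These results leave open which spaces admit a calculus of averaged operators without common fixed points. We show that this is a question about curvature.

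Our first result concerns the definition exactly as it is given in \cite{Ber}. In a complete $\CAT(0)$ space with the geodesic extension property, averaged operators are closed under composition if and only if the space is a Hilbert space (Theorem \ref{th:global}). No bound on the constant of the composition is assumed. In every other such space, the hyperbolic plane included, and for every $\alpha\in(1/2,1)$, we construct two $\alpha$-firmly nonexpansive operators whose composition is not averaged.

For fixed point iterations it is enough to have a rule on bounded sets, with a constant that may depend on the set (Definition \ref{d:rule}). Our second result is that, again under the geodesic extension property, this rule bounds the curvature of every ball from below (Theorem \ref{th:lower}). If the space is also locally compact, then it is a Riemannian manifold with a $C^1$ metric.

This leads to Hadamard manifolds. Write $Q(v,w):=-\langle R(v,w)w,v\rangle\ge0$, where $R$ is the curvature tensor. Our third result (Theorem \ref{th:criterion}) is that a real analytic Hadamard manifold obeys the rule if and only if over every ball there is a constant $C$ with
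\begin{equation}\label{eq:criterion}
|(\nabla_zQ)(v,w)|+|R(z,w)v|^2+Q\big(v,R(z,w)w\big)\le C\big(Q(v,w)+Q(v,z)\big)
\end{equation}
for all tangent vectors at a common point with $|v|=1$ and $|w|,|z|\le1$. Sufficiency holds for smooth metrics; we prove necessity only for analytic ones. Negatively curved manifolds and symmetric spaces satisfy \eqref{eq:criterion}, and so does a manifold with a single flat plane. On the other hand, one point of zero curvature in a nonflat Hadamard surface destroys the rule.

Section \ref{s:prelim} fixes the notation. Section \ref{s:global} treats compositions on the whole space and Section \ref{s:local} compositions on bounded sets. In Section \ref{s:projections} we draw the consequences for cyclic and averaged projections.

\section{Preliminary definitions and notations}\label{s:prelim}

\subsection{$\CAT(0)$ spaces}
Throughout, $(X,d)$ is a complete $\CAT(0)$ space and balls are closed. We refer to Bridson and Haefliger \cite{BH} and Ba\v c\'ak \cite{Bacak} for the basic theory. If $m$ is the midpoint of $y$ and $z$, then
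\begin{equation}\label{eq:E}
E(x;y,z):=d(x,y)^2+d(x,z)^2-2d(x,m)^2-\tfrac12d(y,z)^2\ge0 .
\end{equation}
Equivalently, $t\mapsto d(x,\gamma(t))^2-t^2$ is convex for every unit speed geodesic $\gamma$. A {\em line} is a unit speed geodesic defined on $\R$, and a {\em flat plane} is an isometrically embedded Euclidean plane. The space has the {\em geodesic extension property} if every nonconstant geodesic segment lies on a line.

\subsection{Bound vectors}
A bound vector $\xi=\bv{xy}$ is an ordered pair of points, and $|\xi|:=d(x,y)$. For $\xi'=\bv{x'y'}$ put, following \cite{BergNik},
$$\langle\xi,\xi'\rangle:=\tfrac12\big(d(x,y')^2+d(y,x')^2-d(x,x')^2-d(y,y')^2\big).$$
The Cauchy--Schwarz inequality $|\langle\xi,\xi'\rangle|\le|\xi||\xi'|$ holds in every $\CAT(0)$ space. We write
$$\Psi(\xi,\xi'):=|\xi|^2+|\xi'|^2-2\langle\xi,\xi'\rangle .$$
This is the sum of the squared sides of the quadrilateral $xyy'x'$ minus the sum of its squared diagonals. Hence
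\begin{equation}\label{eq:Psi}
(|\xi|-|\xi'|)^2\le\Psi(\xi,\xi')\le(|\xi|+|\xi'|)^2,\qquad
\Psi(\bv{xy},\bv{x'y'})=\Psi(\bv{xx'},\bv{yy'}),
\end{equation}
and $\Psi(\bv{xy},\bv{xy'})=d(y,y')^2$.

\subsection{Averaged operators}
For an operator $T$ and $\xi=\bv{xy}$ let $T\xi:=\bv{TxTy}$. The number $\Delta_T(x,y):=\langle\xi,T\xi\rangle$ is the {\em discrepancy} of \cite{Ber}.

\begin{mydef}[\cite{Ber}]
Let $\alpha\in(0,1)$. An operator $T$ is $\alpha$-firmly nonexpansive on $B\subseteq X$ if
$$d(Tx,Ty)^2+(1-2\alpha)d(x,y)^2\le2(1-\alpha)\Delta_T(x,y),\qquad\forall x,y\in B.$$
\end{mydef}

We call $T$ {\em averaged} on $B$ if this holds for some $\alpha\in(0,1)$, and {\em firmly nonexpansive} if it holds for $\alpha=1/2$. When $B=X$ we do not mention the set. The inequality is equivalent to
\begin{equation}\label{eq:averaged}
\Psi(\xi,T\xi)\le\rho\,\big(|\xi|^2-|T\xi|^2\big),\qquad\rho=\frac{\alpha}{1-\alpha}.
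\end{equation}
In particular averaged operators are nonexpansive.

\begin{mydef}\label{d:rule}
The space $X$ obeys the composition rule if for every ball $B$ and every $\alpha\in(0,1)$ there is $\beta\in(0,1)$ such that $TS$ is $\beta$-firmly nonexpansive on $B$ whenever $S,T:B\to B$ are $\alpha$-firmly nonexpansive on $B$.
\end{mydef}

\subsection{Hadamard manifolds}
A Hadamard manifold is a smooth, finite dimensional, complete and simply connected Riemannian manifold of nonpositive sectional curvature. Our sign convention makes the Jacobi equation read $J''+R(J,\dot\gamma)\dot\gamma=0$. We put
$$Q(v,w):=-\langle R(v,w)w,v\rangle,\qquad(\nabla_zQ)(v,w):=-\langle(\nabla_zR)(v,w)w,v\rangle,\qquad q:=\sqrt Q .$$
The function $q$ is symmetric and is a seminorm in each argument. The letter $C$ denotes constants that depend only on $X$ and on the compact set under consideration. For instance $q(v,w)\le C|v||w|$.

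The function $d^2$ is smooth on $X\times X$. For $u\in T_xX$ and $u'\in T_{x'}X$ let $c(u,u')$ be minus the mixed second derivative of $d^2/2$, and let $\psi$ be the infinitesimal form of $\Psi$:
$$c(u,u')=\langle u,(d\log_x)_{x'}u'\rangle,\qquad\psi(u,u'):=|u|^2+|u'|^2-2c(u,u').$$
If $\gamma,\gamma':[0,1]\to X$ are the geodesics from tail to head of $\xi,\xi'$, then
\begin{equation}\label{eq:integral}
\langle\xi,\xi'\rangle=\int_0^1\!\!\int_0^1c\big(\dot\gamma(s),\dot\gamma'(t)\big)\,ds\,dt .
\end{equation}
Thus $|c(u,u')|\le|u||u'|$, and $\psi$ is a nonnegative quadratic form on $T_xX\oplus T_{x'}X$. It vanishes on any two velocity vectors of one geodesic.

\section{Compositions on the whole space}\label{s:global}

\subsection{Some preliminary results}
As in the example of Lytchak and Petrunin \cite{LP}, we shall move a segment around while almost preserving its length. The moves are made by proximal mappings. Let $\gamma:I\to X$ be a unit speed geodesic on a closed interval $I\subseteq\R$. For $\tau\in\R$ define
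$$\sigma_\tau(z):=\operatorname*{arg\,min}_{t\in I}\Big(\tfrac12d(z,\gamma(t))^2-\tau t\Big).$$
We call $\gamma\circ\sigma_\tau$ the {\em slide} along $\gamma$ by $\tau$, since $\sigma_\tau(\gamma(s))=s+\tau$ whenever $s,s+\tau\in I$.

\begin{lemma}\label{l:slide}
If $\sigma_\tau(x)\le a\le b\le\sigma_\tau(y)$, then $\langle\bv{xy},\bv{\gamma(a)\gamma(b)}\rangle\ge(b-a)^2$. In particular slides are firmly nonexpansive and $\sigma_\tau$ is $1$-Lipschitz.
\end{lemma}
\begin{proof}
Let $F_z(t):=\frac12d(z,\gamma(t))^2-\tau t$. The function $F_z(t)-t^2/2$ is convex. Since $a$ minimizes $F_x$ on $[a,b]$ and $b$ minimizes $F_y$ there, both $F_x(b)-F_x(a)$ and $F_y(a)-F_y(b)$ are at least $(b-a)^2/2$. Their sum is $\langle\bv{xy},\bv{\gamma(a)\gamma(b)}\rangle$.
\end{proof}

The next lemma glues infinitely many slides into one averaged operator. The formula is modelled on McShane's extension of Lipschitz functions \cite{McShane}.

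\begin{lemma}\label{l:glue}
Let $\gamma$ be a line, $\alpha\in(1/2,1)$ and $\lambda:=2\alpha-1$. Suppose that nonempty sets $A_n\subseteq X$ and numbers $\tau_n,M_n$, $n\ge1$, satisfy
$$0\le\sigma_{\tau_n}\le M_n\ \text{ on }A_n,\qquad\lambda\,d(A_n,A_m)\ge M_n\ \text{ for all }m\ne n.$$
Then there is an $\alpha$-firmly nonexpansive operator on $X$ which agrees with $\gamma\circ\sigma_{\tau_n}$ on $A_n$ for every $n$.
\end{lemma}
\begin{proof}
Put $g_n:=M_n-\lambda d(\cdot,A_n)$ and
$$\varphi:=\sup_n\min\{\sigma_{\tau_n},g_n\}.$$
Each $g_n$ is $\lambda$-Lipschitz and is nonpositive on $A_m$ for $m\ne n$. Therefore $\varphi$ is finite on $X$ and equals $\sigma_{\tau_n}$ on $A_n$. We check \eqref{eq:averaged} for $T:=\gamma\circ\varphi$ and $\xi=\bv{xy}$, where we may assume $\varphi(x)\le\varphi(y)$.

If $|T\xi|\le\lambda|\xi|$, then
$$\Psi(\xi,T\xi)\le(|\xi|+|T\xi|)^2\le\frac{1+\lambda}{1-\lambda}\big(|\xi|^2-|T\xi|^2\big),$$
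and $(1+\lambda)/(1-\lambda)=\alpha/(1-\alpha)$.

Otherwise take any $b$ with $\varphi(x)+\lambda|\xi|<b<\varphi(y)$. For some $n$ both $\sigma_{\tau_n}(y)$ and $g_n(y)$ exceed $b$. Then $g_n(x)>\varphi(x)$, which forces $\sigma_{\tau_n}(x)\le\varphi(x)$. Apply Lemma \ref{l:slide} with $a=\varphi(x)$ and let $b\uparrow\varphi(y)$. We get $\langle\xi,T\xi\rangle\ge|T\xi|^2$. This is \eqref{eq:averaged} with $\rho=1$, and it implies \eqref{eq:averaged} for every larger $\rho$.
\end{proof}

The following facts are standard, and we include the short proofs.

\begin{lemma}\label{l:flat}
Let $X$ have the geodesic extension property. Each of the following conditions implies that $X$ is isometric to a Hilbert space.
\begin{enumerate}[(i)]
\item $E(x;y,z)=0$ for all $x,y,z\in X$.
\item If $\gamma,\eta$ are lines and $d(\gamma(t),\eta(t))$ is bounded for $t\le0$, then it is bounded on $\R$.
\end{enumerate}
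\end{lemma}
\begin{proof}
Under (i) the function $d(x,\gamma(t))^2-t^2$ is affine along unit speed geodesics. By induction, each finitely supported probability measure $\mu$ has a point $b_\mu$ and a number $v_\mu$ with $\int d(x,\cdot)^2d\mu=d(x,b_\mu)^2+v_\mu$ for all $x$. For two such measures this gives
$$\iint d^2\;d(\mu-\nu)\,d(\mu-\nu)=-2d(b_\mu,b_\nu)^2\le0 .$$
So $d^2$ is conditionally negative definite, and $X$ embeds isometrically in a Hilbert space by Schoenberg's theorem \cite{Schoenberg}. The image is closed and contains the line through any two of its points. It is therefore a closed affine subspace.

Assume (ii), let $\gamma$ be a line through $y\ne z$, and let $x\in X$. The ray from $x$ asymptotic to $\gamma|_{(-\infty,0]}$ extends to a line, and this line stays at bounded distance from $\gamma$. By the flat strip theorem \cite[II.2.13]{BH} the two lines span a Euclidean strip. Hence $E(x;y,z)=0$.
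\end{proof}

\subsection{A characterization of Hilbert spaces}

\begin{thm}[Compositions]\label{th:global}
Let $X$ be a complete $\CAT(0)$ space with the geodesic extension property and let $\alpha\in(1/2,1)$. The following are equivalent.
\begin{enumerate}[(i)]
\item The composition of any two averaged operators on $X$ is averaged.
\item The composition of any two $\alpha$-firmly nonexpansive operators on $X$ is averaged.
\item $X$ is isometric to a Hilbert space.
\end{enumerate}
\end{thm}
\begin{proof}
In view of \eqref{eq:hilbert} only (ii)$\Rightarrow$(iii) needs proof. Suppose that $X$ is not a Hilbert space. By Lemma \ref{l:flat} there are lines $\gamma,\eta$ and $D\ge1$ such that the convex function $d(\gamma(t),\eta(t))$ is at most $D$ for $t\le0$ and is unbounded for $t\ge0$. It then grows at least linearly. By \cite[II.9.8]{BH} there is $\theta\in(0,\pi]$ with
\begin{equation}\label{eq:tits}
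\lim_{r\to\infty}r^{-2}d(\gamma(sr),\eta(tr))^2=s^2+t^2-2st\cos\theta,\qquad\forall s,t\ge0 .
\end{equation}
Put $\lambda:=2\alpha-1$, $K:=6/\lambda$, $r_n:=4^nD$ and
$$x_n:=\gamma(K^2r_n),\quad y_n:=\gamma((K^2+1)r_n),\quad x_n':=\gamma(-(K+1)r_n),\quad y_n':=\gamma(-Kr_n).$$

First apply Lemma \ref{l:glue} to the reversed line $t\mapsto\gamma(-t)$ with
$$A_n=\{x_n,y_n\},\qquad\tau_n=(K^2+K+1)r_n,\qquad M_n=(K+1)r_n .$$
This is allowed because $d(A_n,A_m)\ge K^2r_n/2$ for $m\neq n$. We obtain an $\alpha$-firmly nonexpansive $S$ with $Sx_n=x_n'$ and $Sy_n=y_n'$.

Next apply the lemma to $\eta$ with
$$A_n=\{x_n',y_n'\},\qquad\tau_n=(K+1)r_n+D,\qquad M_n=3r_n .$$
Now $d(A_n,A_m)\ge Kr_n/2$. The points $x_n',y_n'$ are within $D$ of the corresponding points of $\eta$, and $\sigma_{\tau_n}$ is $1$-Lipschitz. So $\sigma_{\tau_n}(x_n')\in[0,2D]$ and $\sigma_{\tau_n}(y_n')\in[r_n,r_n+2D]$, and the hypotheses hold. We obtain an $\alpha$-firmly nonexpansive $T$ with
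$$d(TSx_n,\eta(0))\le2D,\qquad d(TSy_n,\eta(r_n))\le2D .$$

Let $\xi_n:=\bv{x_ny_n}$. Then $|\xi_n|=r_n$ and $|TS\xi_n|/r_n\to1$, while \eqref{eq:tits} gives $r_n^{-2}\langle\xi_n,TS\xi_n\rangle\to\cos\theta$. Hence
$$\frac{\Psi(\xi_n,TS\xi_n)}{r_n^2}\to2(1-\cos\theta)>0,\qquad\frac{|\xi_n|^2-|TS\xi_n|^2}{r_n^2}\to0 .$$
Thus $TS$ satisfies \eqref{eq:averaged} for no finite $\rho$.
\end{proof}

The geodesic extension property cannot be omitted. By Proposition \ref{p:examples} below, a ball in a hyperbolic space satisfies (i).

\section{Compositions on bounded sets}\label{s:local}

\subsection{A lower curvature bound}
The composition rule limits the rate at which two geodesics with a common origin can diverge.

\begin{lemma}\label{l:diverge}
Let $B$ be a ball and suppose that $TS$ satisfies \eqref{eq:averaged} on $B$ with a fixed $\rho$ for all firmly nonexpansive $S,T:X\to B$. Put $\Lambda:=(2\max\{\rho,2\})^{1/2}$. If unit speed geodesics $\gamma,\eta:[0,L]\to B$ start at the same point and make the Alexandrov angle $\theta$, then
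\begin{equation}\label{eq:diverge}
\Psi\big(\bv{\gamma(s)\gamma(s+a)},\bv{\eta(t)\eta(t+a)}\big)\le\Lambda^2a^2\theta^2,\qquad a\in[0,L],\ s,t\in[0,L-a].
\end{equation}
In particular $d(\gamma(a),\eta(a))\le\Lambda a\theta$.
\end{lemma}
\begin{proof}
The quantity $\langle\bv{\gamma(s)\gamma(s')},\bv{\eta(t)\eta(t')}\rangle$ is an additive function of the rectangle $[s,s']\times[t,t']$, and its absolute value is at most the area. So it is the integral of a measurable density $\kappa$ with $|\kappa|\le1$. It suffices to show that $1-\kappa\le\max\{\rho,2\}\theta^2$ almost everywhere. This is clear for $\theta>\pi/3$, so let $\theta\le\pi/3$.

Fix a Lebesgue point $(s,t)\in(0,L)^2$ of $\kappa$. Let $S$ be the slide along $\gamma$ by $-s$ and $T$ the slide along $\eta$ by $t$. Then $TS\gamma(s)=\eta(t)$. For small $h>0$ we have $TS\gamma(s+h)=T\gamma(h)=\eta(t+h')$, where $|h'|\le h$ and $t+h'$ minimizes
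$$r\mapsto\tfrac12(r-t)^2+hG_h(r),\qquad G_h(r):=\frac{d(\gamma(h),\eta(r))^2-r^2}{2h}.$$
The functions $G_h$ are convex, and $-h'/h$ is a subgradient of $G_h$ at $t+h'$. By the first variation formula \cite[II.3.6]{BH}, $G_h(r)\to-r\cos\theta$ for every $r$ as $h\downarrow0$. Their subgradients therefore tend to $-\cos\theta$ locally uniformly on $(0,L)$. Hence $h'/h\to\cos\theta\ge1/2$.

If $\bar\kappa$ is the mean of $\kappa$ over $[s,s+h]\times[t,t+h']$, then \eqref{eq:averaged} for $TS$ reads
$$(h-h')^2+2hh'(1-\bar\kappa)\le\rho\,(h^2-h'^2).$$
Dividing by $h^2$ and passing to the limit gives $2\cos\theta\,(1-\kappa(s,t))\le\rho\sin^2\theta$. So $1-\kappa(s,t)\le\rho\theta^2$.
\end{proof}

\begin{thm}[Regularity]\label{th:lower}
Let $X$ be a complete $\CAT(0)$ space with the geodesic extension property which obeys the composition rule. Then every ball in $X$ has curvature bounded below in the sense of Alexandrov. If moreover $X$ is locally compact, then it is isometric to a Riemannian manifold whose metric is of class $C^{1,\nu}$ for every $\nu<1$.
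\end{thm}
\begin{proof}
Let $B_0$ be a ball of diameter at most $D$ and fix $H>0$. Let $B$ be the concentric ball whose radius is larger by $4D+2H$. All geodesic segments to which we apply Lemma \ref{l:diverge} lie in $B$, and $\Lambda$ denotes the constant for $B$.

Take $x,y,z\in B_0$ and let $\mathcal A$ be the area of their Euclidean comparison triangle. We claim that
\begin{equation}\label{eq:area}
E(x;y,z)\le M\mathcal A^2,\qquad M:=\frac{\pi^4\Lambda^4}{4H^2}.
\end{equation}
We may assume the three points distinct. Put $a:=d(x,y)$ and choose a line $\gamma$ with $\gamma(D+H)=x$ and $\gamma(D+H+a)=y$. Let $p:=\gamma(0)$, let $\bar z$ be the projection of $z$ onto $\gamma$, and put $h:=d(z,\bar z)$.

Since $d(\bar z,x)\le D$, we have $\bar z=\gamma(s)$ with $s\ge H$. The angle $\theta$ at $p$ between $x$ and $z$ satisfies $\theta\le\pi h/(2H)$. Indeed, if $h>0$ then the comparison triangle of $p,\bar z,z$ has an angle of at least $\pi/2$ at $\bar z$, so its angle at $p$ is acute with sine at most $h/H$. Extend $[p,z]$ beyond $z$ by the length $a$ to a point $y'$. By \eqref{eq:diverge},
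$$\Psi(\bv{xy},\bv{zy'})\le\Big(\frac{\pi\Lambda ah}{2H}\Big)^2 .$$
On the other hand, if $m$ is the midpoint of $y$ and $z$, then
$$\Psi(\bv{xy},\bv{zy'})=E(x;y,z)+E(y';y,z)+\big(2d(x,m)^2+2d(m,y')^2-d(x,y')^2\big)\ge E(x;y,z).$$
It remains to estimate $h$. In the comparison triangle of $x,y,z$, the angle $\tilde\theta$ at one of the vertices $o\in\{x,y\}$ is at most $\pi/2$. Apply the last assertion of Lemma \ref{l:diverge} to $[o,z]$ and to the part of $\gamma$ that leaves $o$ towards the other vertex. We get
$$h\le\Lambda\,d(o,z)\,\tilde\theta\le\tfrac\pi2\Lambda\,d(o,z)\sin\tilde\theta=\pi\Lambda\mathcal A/a .$$
This proves \eqref{eq:area}.

Now let $\eta$ be a unit speed geodesic in $B_0$, and put $r(t):=d(x,\eta(t))$ and $f:=r^2$. With $y=\eta(t-\delta)$ and $z=\eta(t+\delta)$ we obtain
$$0\le f(t+\delta)+f(t-\delta)-2f(t)-2\delta^2\le M\mathcal A^2\le MD^2\delta^2 .$$
So $f$ is of class $C^{1,1}$. By Heron's formula $\mathcal A^2/\delta^2\to r^2(1-r'^2)$ as $\delta\to0$, wherever $r>0$. Thus $f''\le2+Mr^2(1-r'^2)$ almost everywhere, that is,
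$$rr''\le(1-r'^2)(1+Mr^2/2).$$
Choose $k$ so large that $1+Mr^2/2\le kr\coth kr$ on $(0,D]$. Then the $C^{1,1}$ function $\cosh kr$ satisfies $(\cosh kr)''\le k^2\cosh kr$. Equality holds in the plane of curvature $-k^2$. By the maximum principle, the distance from $x$ to any point of $\eta$ is at least the corresponding distance in the comparison triangle in that plane. Hence $B_0$ has curvature at least $-k^2$.

The last assertion follows from the theorem of Berestovskij and Nikolaev \cite{BerNik}. It states that a locally compact length space with locally extendable geodesics and with curvature locally bounded above and below is a Riemannian manifold, whose metric is $C^{1,\nu}$ in suitable charts for every $\nu<1$.
\end{proof}

The same proof covers the value $\alpha=1/2$ in Theorem \ref{th:global} if the constant of the composition is required to be uniform.

\begin{corollary}
Let $X$ be a complete $\CAT(0)$ space with the geodesic extension property. If there is $\beta<1$ such that every composition of two firmly nonexpansive operators on $X$ is $\beta$-firmly nonexpansive, then $X$ is isometric to a Hilbert space.
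\end{corollary}
\begin{proof}
Here $\Lambda$ does not depend on the ball. Let $H\to\infty$ in \eqref{eq:area} and use Lemma \ref{l:flat}.
\end{proof}

\subsection{Reduction to tangent vectors}
From now on $X$ is a Hadamard manifold.

\begin{proposition}\label{p:triangle}
The following are equivalent.
\begin{enumerate}[(i)]
\item $X$ obeys the composition rule.
\item For every ball there is $C$ such that all unit tangent vectors based in it satisfy
\begin{equation}\label{eq:triangle}
\psi(u_0,u_2)\le C\big(\psi(u_0,u_1)+\psi(u_1,u_2)\big).
\end{equation}
\item For every ball there is $C$ such that all bound vectors in it satisfy
\begin{equation}\label{eq:six}
\Psi(\xi_0,\xi_2)\le C\big(\Psi(\xi_0,\xi_1)+\Psi(\xi_1,\xi_2)\big).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii). Let $B_0$ be a ball and $B$ the concentric ball whose radius is larger by $1$. Let $x\in B_0$, let $u'$ be a unit vector based in $B_0$, and let $\lambda\in(0,1)$. Put $\eta(t):=\exp(tu')$ and $\ell_t(z):=-\frac12\partial_td(z,\eta(t))^2$. Then
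$$\langle\bv{yz},\bv{\eta(a)\eta(b)}\rangle=\int_a^b\big(\ell_t(z)-\ell_t(y)\big)\,dt .$$
The function $\ell_0$ has differential $c(\cdot,u')$ and is $1$-Lipschitz. By smoothness, $\ell_t-\ell_0$ is $Ct$-Lipschitz on $B$ for $t\in[0,1]$. Choose $\varepsilon\in(0,1)$ with $2C\varepsilon\le1-\lambda^2$. Let $\varphi$ be the truncation of $\lambda(\ell_0-\ell_0(x))$ to $[0,\varepsilon]$, and put $U:=\eta\circ\varphi:B\to B$.

We check that $U$ is $2/3$-firmly nonexpansive on $B$. Let $\xi=\bv{yz}$ with $\varphi(y)<\varphi(z)$, the case of equality being trivial. Then $|U\xi|\le\lambda(\ell_0(z)-\ell_0(y))\le\lambda|\xi|$, and so $\langle\xi,U\xi\rangle\ge|U\xi|^2-C\varepsilon|\xi|^2$. It follows that
$$\Psi(\xi,U\xi)\le|\xi|^2-|U\xi|^2+2C\varepsilon|\xi|^2\le2\big(|\xi|^2-|U\xi|^2\big).$$

Now let $u_i$ be unit vectors at $x_i\in B_0$ and put $c_{ij}:=c(u_i,u_j)$, so that $\psi(u_i,u_j)=2(1-c_{ij})$. We may assume $c_{01},c_{12}\ge1/2$, since otherwise \eqref{eq:triangle} holds with $C=4$. Let $S$ and $T$ be the operators just constructed from $(x_0,u_1)$ and from $(x_1,u_2)$. Then $TSx_0=x_2$ and, as $h\downarrow0$,
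$$TS\exp(hu_0)=\exp\big((\kappa h+o(h))u_2\big),\qquad\kappa:=\lambda^2c_{01}c_{12}.$$
By (i), $TS$ satisfies \eqref{eq:averaged} with a constant $\rho$ depending only on $B$. Letting $h\downarrow0$ and using \eqref{eq:integral} we find $1+\kappa^2-2\kappa c_{02}\le\rho(1-\kappa^2)$. Hence $\kappa(1-c_{02})\le\rho(1-\kappa)$. As $\lambda\uparrow1$ this yields
$$1-c_{02}\le4\rho(1-c_{01}c_{12})\le4\rho\big((1-c_{01})+(1-c_{12})\big).$$

(ii)$\Rightarrow$(iii). By continuity we may assume that $l_i:=|\xi_i|>0$. By \eqref{eq:integral},
$$\Psi(\xi_i,\xi_j)=(l_i-l_j)^2+l_il_jm_{ij},$$
where $m_{ij}$ is the mean of $\psi$ over pairs of unit tangent vectors of the two oriented segments. Averaging \eqref{eq:triangle} gives $m_{02}\le C(m_{01}+m_{12})$. Put $l:=\max\{l_0,l_2\}$. If $l_1\ge l/2$, then $l_0l_2\le2\min\{l_0l_1,l_1l_2\}$ and \eqref{eq:six} follows. If $l_1<l/2$, then $\Psi(\xi_0,\xi_2)\le4l^2\le16(l-l_1)^2$ and \eqref{eq:six} follows from \eqref{eq:Psi}.

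(iii)$\Rightarrow$(i). Apply \eqref{eq:six} to $\xi,S\xi,TS\xi$ and add the inequalities \eqref{eq:averaged} for $S$ and $T$.
\end{proof}

To relate $\psi$ to curvature we keep track of the error term in the usual proof of Rauch's comparison theorem.

\begin{lemma}\label{l:rauch}
Let $\gamma:[0,1]\to B$ be a geodesic in a ball $B$, and identify the tangent spaces along $\gamma$ by parallel transport. For unit vectors $a$ at $\gamma(0)$ and $b$ at $\gamma(1)$,
\begin{equation}\label{eq:rauch}
\frac1C\Big(|a-b|^2+\int_0^1t(1-t)Q(b,\dot\gamma)\,dt\Big)\le\psi(a,b)\le2|a-b|^2+4\int_0^1Q(b,\dot\gamma)\,dt .
\end{equation}
Consequently, if $u(s)$ is a smooth curve of unit vectors whose base point starts in $B$ with velocity $y$, then
\begin{equation}\label{eq:infinitesimal}
\frac1C\big(|\nabla_su|^2+Q(u,y)\big)\le\lim_{s\to0}\frac{\psi(u(0),u(s))}{s^2}\le C\big(|\nabla_su|^2+Q(u,y)\big),
\end{equation}
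with the outer terms evaluated at $s=0$.
\end{lemma}
\begin{proof}
Put $A(t):=-R(\cdot,\dot\gamma)\dot\gamma$, so that $0\le A\le C$ and $\langle Ab,b\rangle=Q(b,\dot\gamma)$. Let $J$ solve $J''=AJ$ with $J(0)=0$ and $J(1)=b$. Then $c(a,b)=\langle a,J'(0)\rangle$, and so
$$\psi:=\psi(a,b)=|a-J'(0)|^2+1-|J'(0)|^2 .$$
On $(0,1]$ we have $|J|''\ge\langle AJ,J\rangle/|J|\ge0$, whence $|J(t)|\le t$. Taylor's formula for $|J|$ gives
\begin{equation}\label{eq:taylor}
\psi\ge1-|J'(0)|=\int_0^1(1-t)|J|''\,dt\ge\int_0^1\frac{1-t}{t}\langle AJ,J\rangle\,dt .
\end{equation}
Since $|AJ|^2\le C\langle AJ,J\rangle$, it follows that $\int_0^1(1-s)|AJ|\,ds\le C\sqrt\psi$. Moreover
$$J(t)-tb=-\int_0^1\min\{s,t\}\big(1-\max\{s,t\}\big)A(s)J(s)\,ds,$$
and the kernel is at most $t(1-s)$. So $|J(t)-tb|\le Ct\sqrt\psi$. Letting $t\downarrow0$ we get $|J'(0)-b|\le C\sqrt\psi$, and hence $|a-b|\le C\sqrt\psi$. We also get $t^2\langle Ab,b\rangle\le2\langle AJ,J\rangle+Ct^2\psi$. Together with \eqref{eq:taylor} this proves the lower bound.

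Integration by parts shows that $\int\langle AJ,J-tb\rangle=-\int|J'-b|^2\le0$. By the Cauchy--Schwarz inequality, $\int\langle AJ,J\rangle\le\int\langle Ab,b\rangle$. Therefore
$$\psi(b,b)=2\langle b,b-J'(0)\rangle=2\int_0^1(1-t)\langle AJ,b\rangle\,dt\le2\int_0^1\langle Ab,b\rangle\,dt,$$
where the first argument of $\psi$ is based at $\gamma(0)$. As $\psi$ is a nonnegative quadratic form, $\psi(a,b)\le2|a-b|^2+2\psi(b,b)$. This proves the upper bound.

For \eqref{eq:infinitesimal}, apply \eqref{eq:rauch} in a larger ball to $u(0)$ and $u(s)$, and divide by $s^2$. The limit exists because $s\mapsto\psi(u(0),u(s))$ is smooth and nonnegative and vanishes at $0$.
\end{proof}

A first consequence is a Harnack inequality for sectional curvature.

\begin{lemma}\label{l:harnack}
Suppose that $X$ obeys the composition rule. For every ball $B$ there is $C$ such that, for every geodesic $\gamma$ in $B$ and every parallel field $V$ along it,
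\begin{equation}\label{eq:harnack}
Q(V(t),\dot\gamma(t))\le C\,Q(V(0),\dot\gamma(0)).
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity let $\gamma$ have unit speed. Let $\gamma_s$ be the geodesic whose initial velocity is the parallel translate of $\dot\gamma(0)$ along $s\mapsto\exp(sV(0))$. The variation field $J$ satisfies $J(0)=V(0)$ and $J'(0)=0$. Since $\psi$ vanishes on velocity vectors of one geodesic, two applications of \eqref{eq:triangle} in a larger ball give, for small $s$,
$$\psi(\dot\gamma(t),\dot\gamma_s(t))\le C\,\psi(\dot\gamma(0),\dot\gamma_s(0)).$$
Put $\varepsilon:=q(V(0),\dot\gamma(0))$. By \eqref{eq:infinitesimal} we get $|J'|+q(J,\dot\gamma)\le C\varepsilon$ along $\gamma$. Hence $|J-V|\le C\varepsilon$, and $q(V,\dot\gamma)\le q(J,\dot\gamma)+C|J-V|\le C\varepsilon$.
\end{proof}

\subsection{The curvature criterion}
Analyticity enters only through the next lemma. It is a form of the test by arcs for integral dependence, see Lejeune-Jalabert and Teissier \cite{LT}. Let $\Omega$ be a real analytic manifold and $g\ge0$ an analytic function on it. For a function $F$ on $\Omega\times\R^m$ write $F\prec g$ if $|F(\omega,y)|\le Cg(\omega)$ on every compact set.

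\begin{lemma}\label{l:analytic}
If $F$ is real analytic and $F\prec g$, then $\partial F/\partial y_i\prec g$ for every $i$.
\end{lemma}
\begin{proof}
Suppose that the conclusion fails for $F_1:=\partial F/\partial y_i$. Then the semianalytic set
$$\{(\omega,y,e)\,:\,e>0,\ g(\omega)^2<e^2F_1(\omega,y)^2\}$$
has a point with $e=0$ in its closure. By the curve selection lemma \cite{Loj}, there is an analytic arc $(\omega(\tau),y(\tau),e(\tau))$ which starts at that point and lies in the set for small $\tau>0$. Along the arc $F_1$ has some finite order $N\ge0$ at $\tau=0$, and so $g(\omega(\tau))=O(\tau^{N+1})$. Since $F\prec g$, the analytic function $(\tau,y)\mapsto F(\omega(\tau),y)$ is divisible by $\tau^{N+1}$. Then so is $F_1(\omega(\tau),y)$. This contradicts the choice of $N$.
\end{proof}

\begin{thm}[Curvature criterion]\label{th:criterion}
Let $X$ be a Hadamard manifold. Suppose that for every ball $B$ there is $C$ such that
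$$|(\nabla_zQ)(v,w)|+|R(z,w)v|^2+Q\big(v,R(z,w)w\big)\le C\big(Q(v,w)+Q(v,z)\big)$$
for all $x\in B$ and $v,w,z\in T_xX$ with $|v|=1$ and $|w|,|z|\le1$. Then $X$ obeys the composition rule. If the metric of $X$ is real analytic, the converse also holds.
\end{thm}
\begin{proof}
Each term of \eqref{eq:criterion} is homogeneous in the pair $(w,z)$. So the bound $1$ on $|w|,|z|$ can be replaced by any other at the cost of changing $C$. We begin with a consequence of the estimate for the first term alone. If $\gamma:[0,1]\to B$ is a geodesic and $V,y$ are parallel along it with $|V|=1$, then the choice $z=\dot\gamma$, $w=y/|y|$ gives
\begin{equation}\label{eq:transport}
\Big|\frac d{dt}Q(V,y)\Big|\le C\big(Q(V,y)+|y|^2Q(V,\dot\gamma)\big).
\end{equation}

\smallskip
{\em Sufficiency.} We verify \eqref{eq:triangle} on a ball $B$. The choice $z=w=\dot\gamma$ in \eqref{eq:criterion} and Gronwall's inequality give \eqref{eq:harnack}. For unit vectors $u$ at $x$ and $u'$ at $x'$, let $\tilde u'$ be the parallel translate of $u'$ to $x$ and put
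$$\delta(u,u'):=|u-\tilde u'|+q(\tilde u',\log_xx').$$
By \eqref{eq:rauch} and \eqref{eq:harnack}, $C^{-1}\delta^2\le\psi\le C\delta^2$ over $B$. It is therefore enough to prove \eqref{eq:triangle} with $\delta$ in place of $\psi$.

Let $u_i$ be unit vectors at $x_i\in B$ and put $\varepsilon:=\delta(u_1,u_2)$. Let $\eta:[0,1]\to B$ be the geodesic from $x_1$ to $x_2$, and let $u(s)$ be the parallel field along $\eta$ with $u(1)=u_2$. Then $|u(0)-u_1|\le\varepsilon$ and $q(u,\dot\eta)\le C\varepsilon$. Put
$$W(s):=\log_{x_0}\eta(s),\qquad\gamma_s(t):=\exp_{x_0}(tW(s)),$$
and let $V(s,t)$ be parallel along $\gamma_s$ with $V(s,1)=u(s)$. The function
$$f(s):=\delta(u_0,u(s))=|u_0-V(s,0)|+q(V(s,0),W(s))$$
is Lipschitz, with $f(0)\le\delta(u_0,u_1)+C\varepsilon$ and $f(1)=\delta(u_0,u_2)$. By Gronwall's inequality it remains to prove that
\begin{equation}\label{eq:ode}
|f'(s)|\le C(\varepsilon+f(s))\quad\text{for almost every }s.
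\end{equation}

Fix $s$ and a number $e>f(s)$. By \eqref{eq:harnack}, $q(V,\dot\gamma_s)\le Ce$ along $\gamma_s$. Identify the tangent spaces along $\gamma_s$ by parallel transport, and introduce the Euclidean norms
$$\|y\|_t^2:=Q(V(s,t),y)+e^2|y|^2,\qquad t\in[0,1],$$
where $Q$ is evaluated at $\gamma_s(t)$. By \eqref{eq:transport} any two of these norms differ by a factor of at most $C$, independently of $e$. The other two terms of \eqref{eq:criterion}, with $w=\dot\gamma_s$ and $z=y/|y|$, give
\begin{equation}\label{eq:adapted}
|R(y,\dot\gamma_s)V|\le C\|y\|_0,\qquad\|R(y,\dot\gamma_s)\dot\gamma_s\|_0\le C\|y\|_0 .
\end{equation}
By the second inequality, every Jacobi field along $\gamma_s$ with $J(0)=0$ satisfies $\|J(t)\|_0\le C\|J'(0)\|_0$. So the linear map $J'(0)\mapsto J(1)$ has operator norm at most $C$ with respect to $\|\cdot\|_0$. This map does not decrease Riemannian length, so its determinant has absolute value at least $1$. The determinant does not depend on the norm. Considering singular values, we see that the inverse map has norm at most $C^{\dim X-1}$ with respect to $\|\cdot\|_0$.

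We apply this to $J=\partial_s\gamma_s$, for which $J'(0)=W'(s)$ and $J(1)=\dot\eta(s)$. It gives
$$\|W'(s)\|_0+\max_t\|J(t)\|_0\le C\|\dot\eta(s)\|_1\le C(\varepsilon+e).$$
Next, $\nabla_t\nabla_sV=R(\dot\gamma_s,J)V$ and $\nabla_sV(s,1)=0$. The first inequality in \eqref{eq:adapted} therefore yields $|\partial_sV(s,0)|\le C(\varepsilon+e)$. Since $q$ is a seminorm in each argument,
$$|f'(s)|\le C|\partial_sV(s,0)|+q(V(s,0),W'(s))\le C(\varepsilon+e).$$
Letting $e\downarrow f(s)$ proves \eqref{eq:ode}.

\smallskip
{\em Necessity.} Let $X$ be analytic and obey the composition rule. Then $\exp$, $d^2$ and parallel transport along geodesics are analytic. Let $\Omega$ be the manifold of triples $(v,w,z)$ of tangent vectors at a common point $x$ with $|v|=1$, and put $g:=Q(v,w)+Q(v,z)$. Let $V(s,t)$ be the parallel translate of $v$ along the geodesic
$$t\mapsto p(s,t):=\exp_x\big(t(w+sz)\big).$$
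Clearly $Q(v,w+sz)\prec g$. So \eqref{eq:rauch} and Lemma \ref{l:harnack} give $\psi(v,V(s,t))\prec g$, and then \eqref{eq:triangle} gives
$$\psi\big(V(0,t),V(s,t)\big)\prec g .$$
By Lemma \ref{l:analytic} the second derivative in $s$ obeys the same bound. From now on $s=0$ and $Y:=\partial_sp$. By \eqref{eq:infinitesimal},
\begin{equation}\label{eq:two}
|\nabla_sV|^2\prec g,\qquad Q(V,Y)\prec g .
\end{equation}

The Jacobi field $Y$ has $Y(0)=0$ and $Y'(0)=z$. Its parallel translate back to $x$ is thus
$$\bar Y(t)=tz-\tfrac16t^3R(z,w)w+O(t^4).$$
Also $\nabla_sV$ vanishes at $t=0$ and $\nabla_t\nabla_sV=R(\partial_tp,Y)V$. Consequently
\begin{align*}
|\nabla_sV|^2&=\tfrac14t^4|R(z,w)v|^2+O(t^5),\\
Q(V,Y)&=t^2Q(v,z)+t^3(\nabla_wQ)(v,z)+O(t^4).
\end{align*}
By \eqref{eq:two} and Lemma \ref{l:analytic}, every Taylor coefficient of these functions is $\prec g$. As $g$ is symmetric in $w$ and $z$, this bounds the first two terms of \eqref{eq:criterion}.

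In particular \eqref{eq:transport} is now available. Integrating it and using \eqref{eq:harnack} we get $Q(v,\bar Y(t))\le C(Q(V,Y)+g)$ on compact sets. Hence $Q(v,\bar Y(t))\prec g$. Since $Q(v,tz)\prec g$ as well,
$$Q(v,\bar Y(t)-tz)=\tfrac1{36}t^6\,Q\big(v,R(z,w)w\big)+O(t^7)$$
is $\prec g$. One more use of Lemma \ref{l:analytic} bounds the third term. This completes the proof.
\end{proof}

\subsection{Examples and rigidity}

\begin{proposition}\label{p:examples}
The following Hadamard manifolds satisfy \eqref{eq:criterion}. They and their finite products obey the composition rule.
\begin{enumerate}[(i)]
\item Manifolds all of whose sectional curvatures are negative.
\item Symmetric spaces of nonpositive curvature.
\item $\R^3$ with the metric $dr^2+\cosh^2r\,(dx^2+dy^2)$, whose only flat plane is $\{r=0\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\varepsilon^2:=Q(v,w)+Q(v,z)$.

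(i) By compactness the components of $w$ and $z$ orthogonal to $v$ have length at most $C\varepsilon$. Hence $|v\wedge w|$ and $|z\wedge w|$ are at most $C\varepsilon$. The left side of \eqref{eq:criterion} is at most $C(|v\wedge w|^2+|z\wedge w|^2)$.

(ii) Here $\nabla R=0$. In the Cartan decomposition, $R(z,w)v=-[[z,w],v]$ and $Q(v,w)=|[v,w]|^2$ for a suitable norm on the Lie algebra. Since $[v,\cdot]$ is a derivation, both $[v,[z,w]]$ and $[v,[[z,w],w]]$ have norm at most $C\varepsilon$.

(iii) Put $\tau:=\tanh r$. Write $n=n_h+n_r\partial_r$ for the orthogonal decomposition of a vector, and let $n:=v\times w$ and $n':=v\times z$. The curvature operator has eigenvalues $-1,-1,-\tau^2$, and
$$Q(v,w)=|n_h|^2+\tau^2n_r^2 .$$
Thus $|\langle n,z\rangle|=|n\times n'|\le|n_h|+|n_h'|\le2\varepsilon$. Using $\nabla_z\partial_r=\tau z_h$ we find
$$(\nabla_zQ)(v,w)=2(1-\tau^2)\,\tau n_r\big(\langle n,z\rangle-2\langle n_h,z_h\rangle\big),$$
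which is at most $8\varepsilon^2$ in absolute value. The identity $w\times z=\langle w,v\rangle n'-\langle z,v\rangle n+n\times n'$ gives $q(w,z)\le4\varepsilon$. As the curvature operator is bounded and semidefinite, $|R(z,w)|\le C\varepsilon$. This bounds the other two terms.

Finally $\Psi$ is additive over the factors of a product, so \eqref{eq:six} passes to products.
\end{proof}

The following obstruction does not require analyticity.

\begin{proposition}\label{p:flats}
If a Hadamard manifold obeys the composition rule, then every tangent plane of zero sectional curvature is tangent to a flat plane.
\end{proposition}
\begin{proof}
Let $v,w$ be orthonormal with $Q(v,w)=0$. Let $V(s)$ be the parallel translate of $v$ along $s\mapsto\exp(sw)$, and let $\gamma_s$ be the line with initial velocity $V(s)$. By \eqref{eq:harnack} and \eqref{eq:rauch}, $\psi(V(-s),V(s))=0$. By \eqref{eq:triangle}, $\psi(\dot\gamma_{-s}(t),\dot\gamma_s(t'))=0$ for all $t,t'$. Now \eqref{eq:integral} shows that $\Psi$ vanishes on corresponding segments of the two lines. By \eqref{eq:Psi} the distance $d(\gamma_{-s}(t),\gamma_s(t))$ is then constant. So these lines bound a flat strip of width $2s$, tangent to $v$ and $w$ at a point of its central line. Letting $s\to\infty$ we see that $\exp$ is an isometric embedding on the span of $v$ and $w$.
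\end{proof}

\begin{corollary}\label{c:rigidity}
Let $X$ be a Hadamard manifold of dimension at least two.
\begin{enumerate}[(i)]
\item If $X$ contains no flat plane, then it obeys the composition rule if and only if all its sectional curvatures are negative.
\item If $\dim X=2$, then it obeys the composition rule if and only if its curvature is identically zero or everywhere negative.
\item Suppose that $X$ is irreducible, that it covers a compact Riemannian manifold, and that every tangent vector lies in a plane of zero curvature. Then $X$ obeys the composition rule if and only if it is a symmetric space.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency is contained in Proposition \ref{p:examples}. Necessity in (i) and (ii) follows from Proposition \ref{p:flats}. In (iii) that proposition shows that every geodesic lies in a flat plane, so $X$ has rank at least two. By the rank rigidity theorem of Ballmann \cite{Ballmann} and Burns and Spatzier \cite{BS}, an irreducible Hadamard manifold of rank at least two which covers a compact manifold is symmetric.
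\end{proof}

\section{Cyclic and averaged projections}\label{s:projections}

On a Hadamard manifold the composition rule brings the rest of the calculus with it. As in \cite{Ber}, the convex combination $w_1T_1\oplus\dots\oplus w_NT_N$, with $w_i\ge0$ and $\sum_iw_i=1$, sends $x$ to the minimizer of $\sum_iw_id(\cdot,T_ix)^2$.

\begin{corollary}\label{c:convergence}
Let $X$ be a Hadamard manifold which obeys the composition rule. Let $T$ be obtained from averaged operators on $X$ by finitely many compositions and convex combinations. Then $T$ is averaged on every ball. If $\Fix T\ne\emptyset$, then the iterates $x_n:=Tx_{n-1}$ converge to a fixed point of $T$ and $d(x_n,x_{n+1})=o(n^{-1/2})$.
\end{corollary}
\begin{proof}
Consider the class of operators which are averaged on every ball. Its members are nonexpansive, so they map bounded sets to bounded sets. By \eqref{eq:six} the class is closed under composition.

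Let $U=w_1T_1\oplus\dots\oplus w_NT_N$ with every $T_i$ in the class, and let $\xi=\bv{xy}$ lie in a fixed ball. Strong convexity \cite[Proposition 2.2.17]{Bacak} gives
$$\sum_iw_i\big(d(Uy,T_ix)^2-d(Ux,T_ix)^2\big)\ge|U\xi|^2 .$$
Adding the same inequality with $x$ and $y$ interchanged yields $\sum_iw_i\langle T_i\xi,U\xi\rangle\ge|U\xi|^2$. Equivalently,
$$\sum_iw_i\Psi(T_i\xi,U\xi)\le\sum_iw_i|T_i\xi|^2-|U\xi|^2 .$$
Let $\rho\ge1$ be a common constant in \eqref{eq:averaged} for the $T_i$ on the ball. By \eqref{eq:six},
$$\Psi(\xi,U\xi)\le C\sum_iw_i\big(\Psi(\xi,T_i\xi)+\Psi(T_i\xi,U\xi)\big)\le C\rho\,\big(|\xi|^2-|U\xi|^2\big).$$
So $U$ belongs to the class, and the first assertion follows.

Let $p\in\Fix T$. The iterates stay in a ball about $p$. Applying \eqref{eq:averaged} to $\bv{px_n}$ and summing gives $\sum_nd(x_n,x_{n+1})^2<\infty$. The terms are nonincreasing, which gives the rate. Any cluster point $x^*$ is therefore a fixed point. As $d(x_n,x^*)$ is nonincreasing, $x_n\to x^*$.
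\end{proof}

Metric projections $P_1,\dots,P_N$ onto nonempty closed convex sets are firmly nonexpansive \cite{Ber}. Corollary \ref{c:convergence} thus applies to the cyclic product $P_N\cdots P_1$ and to convex combinations of such products, whether or not the sets intersect. The cyclic product has a fixed point as soon as one of the sets is bounded, by Brouwer's theorem.

\medskip
\textbf{Historical remarks:} Bauschke \cite{Bauschke} proved that cyclic projections in a Hilbert space are always asymptotically regular. In complete $\CAT(0)$ spaces, weak convergence without common fixed points was obtained by Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} for the composition of two firmly nonexpansive operators and by Sipo\c s \cite{Sipos} for their convex combination. Both assume that the resulting operator has a fixed point. The example of \cite{LP} shows that for three factors a hypothesis on the space is needed. Inequality \eqref{eq:criterion} is such a hypothesis. We do not claim that it is necessary for convergence alone.

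\end{document}
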